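\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Size of Cone Programs for the Asymptotic Margin\\ of a Conic Classification Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sign of the asymptotic margin decides whether softmax cross-entropy confines the
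features of a class under a conic head. Gerek proved this for every norm. For Euclidean
heads with $K$ classes in dimension $d\ge K$, he also expressed the margin as a small
second-order cone program. How far can that program be extended? We fix the competitors of
a class and count the linear and second-order cone constraints needed to describe the axes
for which its margin is nonpositive. For Euclidean heads, the program remains exact at
$d=K-1$ and fails at $d=K-2$. At $d=K-1-r$ with $r\ge2$ fixed, the worst-case count lies
between $K^{\lfloor r/2\rfloor-o(1)}$ and $2K^r$, and it remains $K^{\Theta(r)}$ while $r$
is at most a small power of $K$. For extended polyhedral conic heads, a large dimension
does not help. The count is at most $2^K$ times a polynomial, and the base $2$ is optimal,
even if all classes but one share a norm. For diagonal Mahalanobis norms, there is a head
with $38$ classes for which no semidefinite description of any size exists. The lower
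bounds are unconditional and allow cones of arbitrary dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that all classes of a conic classifier but one are fixed. For which axes of the
remaining class does the loss keep its features in a bounded set? For an affine head, the
axis must lie in the interior of the convex hull of the other axes, and this hull is the
image of a simplex. For a conic head the answer is again a convex set. We ask whether this
set still has a short description.

Conic scores add a norm to a linear form. Polyhedral conic functions use the $\ell_1$ norm
\cite{gasimov}, and their extended form, which has been applied to object detection and in
deep networks, learns one weight for each coordinate \cite{cevikalp17,cevikalp21}. Gerek
\cite{gerek} studied scores
\begin{equation}
g_k(z)=\ip{w_k}{z-a_k}+N_k(z-a_k),\qquad k=1,\dots,K,\quad z\in\R^d,
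\label{eq:head}
\end{equation}
with axis $w_k$ and a possibly smoothed norm $N_k$. The logits are the negated scores plus
offsets. The score of class $k$ grows in the direction $u$ at the rate
$c_k(u)=\ip{w_k}{u}+N_k(u)$, and its asymptotic margin is
\[
M_k=\max_{\|u\|=1}\ \min_{j\ne k}\bigl(c_j(u)-c_k(u)\bigr).
\]
The cross-entropy of class $k$, as a function of $z$, is coercive if and only if $M_k<0$,
and its infimum is zero if and only if $M_k>0$
\cite[Theorem~4.1 and Remark~4.3]{gerek}.

This criterion holds in every dimension and for all norms, but the method for evaluating
it is narrower. If $N_k=\alpha_k\|\cdot\|$ with apertures $\alpha_k$, and $d\ge K$, then
\cite[Proposition~3.4]{gerek} gives
\begin{equation}
M_k=\min_{\pi}\Bigl(\Bigl\|\sum_{j\ne k}\pi_jw_j-w_k\Bigr\|
+\sum_{j\ne k}\pi_j(\alpha_j-\alpha_k)\Bigr),
\label{eq:dual}
\end{equation}
where $\pi$ ranges over probability vectors. We measure the cost of dropping either
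hypothesis.

\subsection{Main results}
\label{sec:results}

The confinement set of a class is the set of its axes for which the margin is nonpositive.
Its cone count is the least number of linear inequalities and second-order cone
constraints that describe it, with any number of auxiliary variables and equations.
Formula \eqref{eq:dual} gives a cone count of at most $K$. Table~\ref{tab:results} lists
our bounds in the other cases.

\begin{table}[tbhp]\centering
\caption{Worst-case cone count of the confinement set, with $r=K-1-d$. The constants $c$
and $r_0$ are absolute, and $C$ depends on $\delta>0$.}\label{tab:results}
\small
\begin{tabular}{@{}llll@{}}
\toprule
norm $N_k(u)$ & range & lower bound & upper bound\\
\midrule
$\alpha_k\|u\|$ & $r\le0$ & & $K$\\
 & $r\ge2$ fixed & $K^{\lfloor r/2\rfloor-o(1)}$ & $2K^r$\\
 & $r_0\le r\le K^c$ & $K^{cr}$ & $2K^r$\\
$\sum_i\gamma_{ki}|u_i|$ & $K\ge C$, $d\ge K^C$ & $2^{(1-\delta)K}$ & $2^KK(d+K)\ln(2d)$\\
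$(\sum_i\gamma_{ki}u_i^2)^{1/2}$ & $K\ge38$, $d\ge25$ & infinite & \\
\bottomrule
\end{tabular}
\end{table}

For Euclidean heads, Theorem~\ref{thm:euclid} shows that the hypothesis $d\ge K$ can be
weakened by exactly one. Beyond that point the exponent of $K$ grows linearly with the
number of missing dimensions. For a fixed even $r$, the lower bound is essentially the
square root of the upper bound.

For extended polyhedral conic heads, Theorem~\ref{thm:poly} determines the base of the
exponential. A linear program that examines about $2^K$ orthants describes the confinement
set, and no second-order cone program improves the base. For diagonal Mahalanobis norms,
Theorem~\ref{thm:diag} excludes semidefinite programs of every size. Both results hold in
the regime $d\ge K$ of \eqref{eq:dual}. In all three constructions the scores can be taken
coercive, so bounded acceptance regions do not remove the difficulty.

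\subsection{Related work and notation}
\label{sec:related}

The closest earlier work concerns one quadratic constraint over a polytope. Hillestad and
Jacobsen \cite{hillestad} showed that removing an open convex set from a polytope leaves a
set with a polyhedral convex hull. Santana and Dey \cite{santana} used this to represent
the convex hull of a quadric within a polytope by second-order cones, with a construction
of exponential size. Our Euclidean upper bound is a quantitative form of that argument,
and the step to $d=K-1$ is a dimension argument of the kind used for extended trust-region
problems \cite{jeyakumar}. Deciding whether given caps cover a sphere, which is the
Euclidean sign problem, is NP-hard \cite{petkovic}. That statement gives no unconditional
bound on the size of a program.

The lower bounds belong to the theory of extended formulations
\cite{yannakakis,gouveia}. Exponential bounds are known for combinatorial polytopes, for
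semidefinite blocks of fixed order \cite{fawziparrilo} and for general semidefinite
programs \cite{lrs}, with recent advances in \cite{independence,kotharilin}. Kwan,
Sauermann and Zhao \cite{ksz} found polytopes of low dimension whose linear extension
complexity is nearly their number of vertices. To our knowledge, no lower bound on size
was known for the asymptotic margin. The additional difficulty here is that each equation
in a construction costs a class, so the hard examples must be defined by very few
equations.

Our proofs use several known ideas. The faces of the second-order cone were exploited for
lower bounds in \cite{fawzi,saunderson}. Our valid inequalities are Gomory's fractional
cuts \cite{gomory}, and parity constraints on expanders were used for extension complexity
in \cite{gjw}. Fixing coordinates until a rectangle looks random is the method of
\cite{glmwz}. Its version with sunflowers appears in \cite{lmmpz}, and the use of Janson's
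inequality for sunflowers is due to Rossman \cite{rossman}. Theorem~\ref{thm:diag} is a
reduction to a theorem of Bodirsky, Kummer and Thom \cite{bkt}.

We write $[n]=\{1,\dots,n\}$, and $x_I$ for the restriction of a vector to the coordinates
in $I$. Section~\ref{sec:setting} defines the cone count. Section~\ref{sec:rect} reduces
it to a combinatorial quantity, and Section~\ref{sec:heads} treats the three families of
heads. The appendices prove the two combinatorial estimates.

\section{Setting and relation to the known program}
\label{sec:setting}

Let $K\ge2$. We single out class $K$ and call the other classes its competitors. All norms
and all axes of competitors are fixed, and the axis $w=w_K$ varies. Put
\[
f_j(u)=\ip{w_j}{u}+N_j(u)-N_K(u),\qquad \phi(u)=\min_{j<K}f_j(u).
\]
The margin of class $K$ is $M(w)=\max_{\|u\|=1}(\phi(u)-\ip wu)$, and its confinement set
is
\begin{equation}
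W=\{w:M(w)\le0\}=\{w:\ip wu\ge\phi(u)\text{ for all }u\in\R^d\}.
\label{eq:W}
\end{equation}
This set is compact and convex, and its interior is $\{w:M(w)<0\}$. The loss therefore has
a positive infimum exactly for $w\in W$, and it is coercive exactly for $w$ in the
interior of $W$.

A second-order cone is a set $\{(t,v)\in\R\times\R^m:\|v\|\le t\}$ with $m\ge0$. The case
$m=0$ expresses a linear inequality. The cone count $\cc(W)$ is the least $L$ such that
\begin{equation}
W=\{w:\text{ some }\xi\text{ satisfies }F_0(w,\xi)=0\text{ and }
F_\ell(w,\xi)\in\mathcal L_\ell\text{ for all }\ell\in[L]\},
\label{eq:lift}
\end{equation}
with affine maps $F_\ell$ and second-order cones $\mathcal L_\ell$. The dimensions and the
real coefficients are unrestricted, and they may depend on the fixed part of the head in
any way.

In \eqref{eq:dual}, the axis enters only through the constant terms of the program. If any
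second-order cone program with this property has the attained minimum $M(w)$, then
requiring its objective to be nonpositive gives a description \eqref{eq:lift}. Such a
program therefore has at least $\cc(W)-1$ constraints.

A head is Euclidean if $N_k=\alpha_k\|\cdot\|$, polyhedral if
$N_k(u)=\sum_i\gamma_{ki}|u_i|$, and diagonal if
$N_k(u)=(\sum_i\gamma_{ki}u_i^2)^{1/2}$, with positive coefficients in each case. We write
$\mathsf E(K,d)$ and $\mathsf P(K,d)$ for the largest cone count of a confinement set
among Euclidean and polyhedral heads, respectively.

\section{Cone constraints and rectangles}
\label{sec:rect}

This section gives a criterion for a large cone count, and two families of finite sets to
which it applies.

\subsection{From cones to rectangles}

Let $\Omega_1,\dots,\Omega_n$ be finite sets, called blocks, with $D=\sum_v|\Omega_v|$
symbols in total. A word $x\in\prod_v\Omega_v$ has an indicator $\chi_x\in\{0,1\}^D$, with
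a single one in each block. Let $X$ be a set of words.
\begin{itemize}
\item $X$ is \emph{flat} if it consists of all words whose indicators lie in some linear
subspace of $\R^D$.
\item A vector $\beta\in\R^D$ is \emph{valid} if $\ip\beta{\chi_x}\ge0$ for all $x\in X$.
For $x\in X$ and valid $\beta$, the pair $(x,\beta)$ is \emph{positive} if
$\ip\beta{\chi_x}>0$. A \emph{positive rectangle} is a product set of positive pairs.
\item $X$ is \emph{$R$-hard} if some finitely supported distribution on positive pairs
gives probability at most $1/R$ to every positive rectangle.
\end{itemize}

\begin{lemma}[Rectangle bound]\label{lem:rect}
Let $X$ be $R$-hard. Suppose that a head has $\phi\le0$ and that there are vectors $u_x$,
$x\in X$, with $\phi(u_x)=0$. Suppose also that for every valid $\beta$ there are
$w_\beta\in W$ and $\varepsilon_\beta>0$ with
$\ip{w_\beta}{u_x}=\varepsilon_\beta\ip\beta{\chi_x}$ for all $x\in X$. Then
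$\cc(W)\ge R/4$.
\end{lemma}

\begin{proof}
By \eqref{eq:W}, we have $0\in W$, and $\ip w{u_x}\ge0$ for all $w\in W$. Let $Z$ be the
set of solutions $\zeta=(w,\xi)$ in a description \eqref{eq:lift}. Let $G_\ell(\zeta)$ be
the smallest face of $\mathcal L_\ell$ that contains $F_\ell(\zeta)$. This face is
$\{0\}$, a boundary ray or the whole cone.

The convex set $Z_x=\{\zeta\in Z:\ip w{u_x}=0\}$ is not empty. Choose $\zeta_x$ in its
relative interior. For $\zeta\in Z$ we have
\begin{equation}
\zeta\in Z_x\quad\Longleftrightarrow\quad
G_\ell(\zeta)\subseteq G_\ell(\zeta_x)\text{ for all }\ell\in[L],
\label{eq:faces}
\end{equation}
because both sides are equivalent to the condition that $\zeta_x+t(\zeta_x-\zeta)\in Z$
for small $t>0$. For the right side, this is the usual description of a smallest face.
The left side implies the condition by the choice of $\zeta_x$. Conversely, the condition
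gives $-t\ip w{u_x}\ge0$, and hence $\zeta\in Z_x$.

Choose $\zeta_\beta\in Z$ above $w_\beta$ for each of the finitely many $\beta$ used by
the distribution. Colour each face $\{0\}$ red and each whole cone blue. Colour the
boundary rays that occur red or blue by independent fair coins. For $\ell\in[L]$, consider
the rectangle
\[
\{x:G_\ell(\zeta_x)\text{ is red}\}\times\{\beta:G_\ell(\zeta_\beta)\text{ is blue}\}.
\]
No blue face is contained in a red face, so this rectangle is positive by
\eqref{eq:faces}. If $(x,\beta)$ is positive, then
$G_\ell(\zeta_\beta)\not\subseteq G_\ell(\zeta_x)$ for some $\ell$, and the pair lies in
the $\ell$-th rectangle with probability at least $1/4$. For some colouring, the $L$
rectangles therefore carry at least a quarter of the distribution, so $L/R\ge1/4$.
\end{proof}

\subsection{Two hard sets of words}

The first set has a fixed number of blocks and comes from a generic linear code of rate
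one half. The proof is in Appendix~\ref{app:code}.

\begin{proposition}[Words from a code]\label{prop:code}
Fix an integer $k\ge1$ and $\delta>0$. For every sufficiently large prime $q$, there is a
flat and $q^{k-\delta}$-hard set of words with $2k$ blocks and at most $2k^2q$ symbols.
\end{proposition}

The second set allows the number of blocks to grow. Take a $\Delta$-regular graph on
$[n]$ with neighbourhoods $\Gamma(v)$, and an alphabet $Q$ of size $q$. Let
$\Omega_v=Q^{\Gamma(v)}$, so that $D=nq^\Delta$. We identify $x\in Q^n$ with the word
$(x_{\Gamma(v)})_{v\in[n]}$ and call these words consistent. They form a flat set, because
the agreement of two blocks on a shared coordinate is expressed by linear equations in the
indicator. The next statement is proved in Appendix~\ref{app:graph}.

\begin{proposition}[Words from an expander]\label{prop:graph}
For every $\delta\in(0,1)$ there are $\Delta$ and $C_0$ with the following property. For
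every sufficiently large $n$, there is a $\Delta$-regular graph on $[n]$ whose consistent
words form a $q^{(1-\delta)n}$-hard set for every $q\ge n^{C_0}$.
\end{proposition}

Two operations adjust the sizes. One adds a block with a single symbol. The other adds a
copy of a symbol, which may replace the original in any word. Both preserve flatness and
$R$-hardness, since a valid vector extends by zero in the first case and by repeating an
entry in the second.

\section{The size of a program for the margin}
\label{sec:heads}

\subsection{Euclidean heads}

\begin{theorem}[The cost of missing dimensions]\label{thm:euclid}
Let $r=K-1-d$.
\begin{enumerate}
\item[(a)] If $r\le0$, then \eqref{eq:dual} holds for every Euclidean head, and
$\mathsf E(K,d)\le K$. If $r\ge1$, then \eqref{eq:dual} can give the wrong sign.
\item[(b)] If $r\ge1$, then $\mathsf E(K,d)\le2\binom{K-1}{r}$.
\item[(c)] If $r\ge2$ is fixed and $K\to\infty$, then
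$\mathsf E(K,d)\ge K^{\lfloor r/2\rfloor-o(1)}$.
\item[(d)] There are absolute constants $c>0$ and $r_0$ such that
$\mathsf E(K,d)\ge K^{cr}$ for $r_0\le r\le K^c$.
\end{enumerate}
The lower bounds hold for heads in which all classes but one have the same aperture.
\end{theorem}

If all apertures are equal, $W$ is the convex hull of the competing axes, and its cone
count is below $K$ in every dimension. One different aperture thus accounts for the whole
increase. The next lemma shows how that aperture is used.

\begin{lemma}[A Euclidean head from a flat set]\label{lem:realize}
If a flat set $X$ with $n$ blocks and $D$ symbols is $R$-hard, then
$\mathsf E(D+2,D-n+1)\ge R/4$. For these parameters, $r=n$.
\end{lemma}

\begin{proof}
Let $V\subseteq\R^D$ consist of the vectors whose $n$ block sums are equal, and let $s(u)$
be the common sum. Then $\dim V=D-n+1$. Let $\Lambda$ be a subspace that defines $X$, and
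put
\[
\|u\|_V^2=\|u\|^2-\tfrac12\dist(u,\Lambda)^2,\qquad
\psi(u)=\sqrt n\,s(u)-\|u\|_V .
\]
The quadratic form is positive definite, so $(V,\|\cdot\|_V)$ is a Euclidean space. We use
it as the feature space and regard axes as linear forms on it. Choose $D+1$ competitors
with
\[
f_j(u)=u_j\quad(j\in[D]),\qquad f_{D+1}(u)=-\psi(u).
\]
This is achieved by giving class $D+1$ the aperture $\alpha+1$ and all other classes the
aperture $\alpha$, for any $\alpha>0$.

The set $P=V\cap\R_+^D$ is the cone over a product of simplices, so it is generated by the
indicators of all words. By flatness, $\psi(\chi_x)=0$ for $x\in X$, and $\psi(\chi_x)>0$
for every other word. Since $\psi$ is concave and positively homogeneous, it is
nonnegative on $P$. Outside $P$ some coordinate is negative. Hence $\phi\le0$ on $V$, and
$\phi(\chi_x)=0$ for $x\in X$.

Let $\beta$ be valid. For a large $C_1>0$, the concave and positively homogeneous function
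$C_1\psi+\ip\beta\cdot$ is nonnegative at the indicator of every word, and therefore on
$P$. For $u\in V$, put $\eta=\max(0,-u_1,\dots,-u_D)$. If $e\in V$ is a fixed vector with
all coordinates at least one, then $u+\eta e\in P$. The function is Lipschitz, so there is
$C_2>0$, independent of $u$, with
\[
-\ip\beta u\le C_1\psi(u)+C_2\eta\le-(C_1+C_2)\,\phi(u).
\]
The second inequality uses $\psi(u)\le-\phi(u)$ and $\eta\le-\phi(u)$. By \eqref{eq:W},
the linear form $\beta/(C_1+C_2)$ belongs to $W$. Lemma~\ref{lem:rect} now applies with
$u_x=\chi_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
On the unit sphere, $\phi$ agrees with the concave function
\[
\bar\phi(u)=\min_{j<K}\bigl(\ip{w_j}u+\alpha_j-\alpha_K\bigr).
\]

(a) If $r\le0$, the $K-1$ competing axes lie in an affine hyperplane. Along every line
normal to this hyperplane, $\bar\phi(u)-\ip wu$ is affine. Its maximum over the unit ball
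is therefore attained on the sphere. Exchanging the maximum over the ball with the minimum
over $\pi$, as in \cite{gerek}, gives \eqref{eq:dual}. This describes $W$ by $K-1$ linear
inequalities and one cone constraint.

If $r\ge1$, take equal apertures and place $w$ in the interior of the convex hull of the
competing axes. Then $M(w)<0$, whereas the right side of \eqref{eq:dual} is zero.

(b) If the competing axes lie in a hyperplane, the argument of (a) gives
$\cc(W)\le K\le2\binom{K-1}r$. Otherwise we subtract their mean from every axis, which
only translates $W$. Then $\bar\phi(u)\to-\infty$ as $\|u\|\to\infty$. Choose $T$ with
$\bar\phi>-T$ on the closed unit ball, and put
\[
\Pi=\{(u,t):-T\le t\le\bar\phi(u)\},\qquad Y=\{(u,t)\in\Pi:\|u\|\ge1\}.
\]
Here $\Pi$ is a polytope of dimension $d+1$. Let $\mathcal P$ be the set of $p$ for which
$(p,\bar\phi(p))$ is an extreme point of $\conv Y$.

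Such an extreme point lies on an edge of $\Pi$. Indeed, a face of dimension at least two
has a nonzero direction $(v,t')$ with $\ip vp=0$, and moving either way in this direction
does not decrease $\|p\|$. The edge can be chosen so that it is not contained in the facet
$t=-T$, because an extreme point in that facet has $\|p\|>1$ and is thus a vertex of
$\Pi$. Each such edge is determined by $d$ of the $K-1$ upper inequalities, and it carries
at most two extreme points. Hence $|\mathcal P|\le2\binom{K-1}d=2\binom{K-1}r$.

We claim that, with $\lambda$ ranging over the probability vectors on $\mathcal P$,
\begin{equation}
M(w)=\max\Bigl\{\sum_p\lambda_p\bigl(\bar\phi(p)-\ip wp\bigr):
\Bigl\|\sum_p\lambda_pp\Bigr\|\le1\Bigr\}.
\label{eq:primal}
\end{equation}
For a unit vector $u$, the point $(u,\bar\phi(u))$ is a convex combination of extreme
points of $\conv Y$. By concavity these all lie on the graph of $\bar\phi$, so $M(w)$ is
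at most the right side. Conversely, let a feasible $\lambda$ have the value $m$. The
concave function $\bar\phi-\ip w\cdot$ is at least $m$ at $\sum_p\lambda_pp$, which lies
in the unit ball. It is also at least $m$ at some $p\in\mathcal P$, where $\|p\|\ge1$. The
segment between these two points meets the sphere, so $M(w)\ge m$.

The convex hull of $\mathcal P$ contains the sphere, and hence the origin. The norm
constraint in \eqref{eq:primal} is thus strictly feasible, and conic duality gives
\[
M(w)=\min_{v\in\R^d}\Bigl(\|v-w\|+\max_{p\in\mathcal P}\bigl(\bar\phi(p)-\ip vp\bigr)\Bigr),
\]
with the minimum attained. This describes $W$ by one cone constraint for each
$p\in\mathcal P$.

(c) Put $k=\lfloor r/2\rfloor$, and for large $K$ choose a prime $q$ between $K/(8k^2)$
and $K/(4k^2)$. Take the set of Proposition~\ref{prop:code}. Add a block with one symbol if
$r$ is odd, and copy symbols until $D=K-2$. Lemma~\ref{lem:realize} gives
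$\mathsf E(K,d)\ge q^{k-\delta}/4$ for every fixed $\delta>0$ and all large $K$.

(d) Apply Proposition~\ref{prop:graph} with $\delta=1/2$, $n=r$ and
$q=\lfloor((K-2)/r)^{1/\Delta}\rfloor$. If $r_0$ is large and $c$ is small, then
$q\ge K^{1/(2\Delta)}\ge r^{C_0}$. Copy symbols until $D=K-2$. Lemma~\ref{lem:realize}
gives $\mathsf E(K,d)\ge K^{r/(4\Delta)}/4\ge K^{cr}$.
\end{proof}

\begin{remark}[One quadratic equation over a polytope]\label{rem:quadric}
The product of simplices in Lemma~\ref{lem:realize} is given by $D$ inequalities in
dimension $D-n$. It meets the quadric $\|u\|_V^2=n$ exactly in the points $\chi_x$ with
$x\in X$. The proof of Lemma~\ref{lem:rect} applies to their convex hull, with the roles
of $x$ and $\beta$ exchanged. The vectors $\beta$ that vanish at no $\chi_x$ are set aside
as one further positive rectangle, and the resulting bound is $(R-1)/4$. The representation
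of Santana and Dey \cite{santana}, like every other one, therefore needs
$D^{\lfloor n/2\rfloor-o(1)}$ cones in the worst case when the number $D$ of inequalities
exceeds the dimension by a fixed $n$.
\end{remark}

\subsection{Polyhedral heads}

If all norms are multiples of one norm and $d\ge K-1$, the argument of
Theorem~\ref{thm:euclid}(a), applied to the unit ball of that norm, describes $W$ through
its dual norm. For the unweighted $\ell_1$ norm this takes fewer than $2d+K$ inequalities.
The situation changes when one class weights the coordinates differently.

\begin{theorem}[The base of the exponential is two]\label{thm:poly}
The following hold.
\begin{enumerate}
\item[(a)] For all $K$ and $d$, $\mathsf P(K,d)\le2^KK(d+K)\ln(2d)$, and linear
inequalities suffice.
\item[(b)] For every $\delta>0$ there is $C$ such that
$\mathsf P(K,d)\ge2^{(1-\delta)K}$ whenever $K\ge C$ and $d\ge K^C$. This holds for a head
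in which all classes but one have the same norm $\alpha\|\cdot\|_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $m=K-1$. An axis $w$ lies outside $W$ exactly when some $u$ satisfies
$f_j(u)>\ip wu$ for all $j\in[m]$. Call such a $u$ a witness. In the orthant with sign
vector $\sigma$, we have
\[
f_j(u)-\ip wu=\sum_i|u_i|\bigl(f_j(\sigma_ie_i)-\sigma_iw_i\bigr),
\]
where $e_i$ are the coordinate vectors and $w_i$ here denotes a coordinate of $w$. By
Carath\'eodory's theorem for cones in $\R^m$, a witness can be chosen with at most $m$
nonzero coordinates.

We now use the standard random construction of a universal set \cite{kleitman}. Draw
$\lceil2^mm\ln(2d)\rceil$ sign vectors independently and uniformly. There are at most
$(2d)^m$ sign patterns on sets of $\min(m,d)$ coordinates, and each is missed with
probability less than $(2d)^{-m}$. Some family $\mathcal S$ of this size therefore
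contains every pattern.

Thus $w\in W$ if and only if no closed orthant $\sigma\in\mathcal S$ contains a witness.
By the minimax theorem, the orthant $\sigma$ contains none exactly when some probability
vector $\pi^\sigma$ satisfies
\[
\sum_j\pi_j^\sigma f_j(\sigma_ie_i)\le\sigma_iw_i\qquad\text{for all }i\in[d].
\]
This system has $(d+m)|\mathcal S|$ linear inequalities in total.

(b) We may assume $\delta<1$. Apply Proposition~\ref{prop:graph} with $\delta/2$ in place
of $\delta$, and with
\[
b=\lceil C_0\log_2K\rceil,\qquad Q=\{-1,1\}^b,\qquad
n=\Bigl\lfloor\frac{K-2}{b+1}\Bigr\rfloor .
\]
Then $q=2^b\ge n^{C_0}$ and $nb=(1-o(1))K$. Also $D+nb=nq^\Delta+nb\le K^C$ for a suitable
$C$. Write a feature as $u=(y,s,t)$. The part $y\in\R^D$ has coordinates $y_{v,\omega}$
with $\omega\in\Omega_v$, the part $s$ consists of $s_1,\dots,s_n\in\R^b$, and $t$ holds
the remaining coordinates. The signs of $s$ will select a word, much as binary codes select
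a disjunct in \cite{vielma}.

Take the $n-1$ differences of consecutive block sums of $y$, and the $nb$ coordinates of
the vectors
\[
s_i-\sum_{v\in\Gamma(i)}\ \sum_{\omega\in\Omega_v}y_{v,\omega}\,\omega_i,\qquad i\in[n].
\]
Add the negative of the sum of all these linear forms. Each of the resulting $n(b+1)$
forms is the function $f_j$ of a competitor with the same norm $\alpha\|\cdot\|_1$ as
class $K$. One further competitor has
\[
f_*(u)=\bigl(\|s\|_1-b\Delta\|y\|_1\bigr)-\bigl(\|y\|_1-\ip{\mathbf 1}y\bigr)-\|t\|_1 .
\]
Its norm has the weights $\alpha-b\Delta-1$, $\alpha+1$ and $\alpha-1$ on $y$, $s$ and
$t$, which are positive for large $\alpha$. This gives $n(b+1)+2\le K$ classes, and we
repeat a linear competitor to reach $K$.

The $n(b+1)$ linear forms sum to zero, so $\phi\le0$. Suppose that $\phi(u)=0$ and
$u\ne0$. Then all these forms vanish, and the triangle inequality gives
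$\|s\|_1\le b\Delta\|y\|_1$. Now $f_*(u)\ge0$ forces $t=0$, $y\ge0$ and equality in the
triangle inequality. All blocks of $y$ have the same positive sum. Equality means that,
for each $i$, all symbols of positive weight in the blocks $v\in\Gamma(i)$ have the same
entry $\omega_i$. Call this entry $x_i$. Then $u$ is a positive multiple of
$u_x=(\chi_x,\Delta x,0)$. Conversely, $\phi(u_x)=0$ for every $x\in Q^n$.

Let $\beta$ be valid. Subdivide the orthants into finitely many polyhedral cones on which
$\phi$ is linear. On each extreme ray of these cones, either $\phi<0$, or the ray passes
through some $u_x$ and $\ip\beta y\ge0$ on it. For a small $\varepsilon>0$, the inequality
$\varepsilon\ip\beta y\ge\phi(u)$ thus holds on all extreme rays, and hence everywhere. So
$(\varepsilon\beta,0,0)\in W$. Lemma~\ref{lem:rect} gives
$\cc(W)\ge2^{(1-\delta/2)nb}/4\ge2^{(1-\delta)K}$ for large $K$.
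\end{proof}

\subsection{Diagonal heads}

A spectrahedral shadow is a projection of the solution set of a linear matrix inequality.
Every set of finite cone count is a spectrahedral shadow. Conic hulls, closures and affine
sections of spectrahedral shadows are again spectrahedral shadows
\cite[Chapter~3]{netzer}. Bodirsky, Kummer and Thom \cite{bkt} proved that the copositive
cone, which consists of the quadratic forms that are nonnegative on $\R^5_+$, is not a
spectrahedral shadow.

\begin{theorem}[No semidefinite description]\label{thm:diag}
For all $K\ge38$ and $d\ge25$, there is a diagonal head whose confinement set is not a
spectrahedral shadow.
\end{theorem}

\begin{proof}
A feature has coordinates $X_{ij}$ for $1\le i\le j\le5$, coordinates $P_{ij}$ for $i<j$,
and a remainder $t\in\R^{d-25}$. Put $N_K=\alpha\|\cdot\|$ with $\alpha$ large. The first
$26$ competitors have this norm as well. Their axes are the fifteen forms $X_{ij}$, the
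ten forms $P_{ij}-X_{ii}-X_{jj}$, and the negative sum of these ten. The last eleven forms
sum to zero, so $\phi\le0$.

Eleven further competitors have axis zero and norms $(\alpha^2\|u\|^2+\Psi(u))^{1/2}$,
where $\Psi$ is one of the diagonal quadratic forms
\[
\Psi_{ij}=P_{ij}^2-X_{ii}^2-X_{jj}^2-2X_{ij}^2\quad(i<j),\qquad
\Psi_0=-\sum_{i<j}\Psi_{ij}-\|t\|^2 .
\]
For each of them, $f_j$ has the sign of $\Psi$. If $K>38$, we repeat a competitor.

The cone $U=\{u:\phi(u)=0\}$ is then defined by $t=0$, $X_{ij}\ge0$,
$P_{ij}=X_{ii}+X_{jj}$ and $X_{ij}^2=X_{ii}X_{jj}$. Its points are those with $t=0$,
$X_{ij}=x_ix_j$ and $P_{ij}=x_i^2+x_j^2$ for some $x\in\R^5_+$.

By \eqref{eq:W}, the set $W$ lies in the dual cone $U^*$. Conversely, let $w$ be positive
on $U\setminus\{0\}$. The function $\phi$ is negative on the compact set of unit vectors
with $\ip wu\le0$, so a small positive multiple of $w$ lies in $W$. Such $w$ are dense in
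$U^*$, because $\sum_iX_{ii}$ is positive on $U\setminus\{0\}$. Hence $U^*$ is the closed
conic hull of $W$. The section of $U^*$ on which the coefficients of $P$ and $t$ vanish is
the copositive cone, so $W$ is not a spectrahedral shadow.
\end{proof}

\begin{remark}[Coercive scores]
In all three constructions, $\alpha$ can be increased without changing the competing axes,
and $W$ stays in a fixed bounded set. For large $\alpha$, every score \eqref{eq:head} is
therefore coercive for every $w\in W$.
\end{remark}

\section{Discussion and conclusion}
\label{sec:discussion}

The sign criterion of \cite{gerek} reaches further than the program that evaluates it. The
program is small because one spare direction allows the unit sphere to be replaced by the
unit ball. Such a direction always exists when the norms are proportional and $d\ge K-1$,
which covers the heads measured in \cite{gerek}. With fewer dimensions, each missing one
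costs a power of $K$ in the worst case. With learned coordinate weights, a large dimension
leaves an exponential cost for $\ell_1$ norms, and it may leave no finite description for
Euclidean norms.

These are worst-case statements about exact descriptions of the form \eqref{eq:lift}. They
do not bound the running time of other algorithms, and they do not exclude small programs
that approximate the margin or that apply to a particular trained head. The quantitative
bounds concern second-order cones, and only Theorem~\ref{thm:diag} covers general
semidefinite programs.

One gap remains in Table~\ref{tab:results}. For Euclidean heads with fixed $r$, we have
placed the exponent between $\lfloor r/2\rfloor$ and $r$, and we have not determined it.
The code behind the lower bound has only $q^{\lfloor r/2\rfloor}$ words, so a larger
exponent would require a different example.

\appendix

\section{Proof of Proposition~\ref{prop:code}}
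\label{app:code}

Put $n=2k$, $\eta=1/(4k^2)$ and $\mathrm e(t)=\exp(2\pi\mathrm i t)$. We use two standard
facts.

The first is Lindsey's bound. Let $x$ and $h$ be independent random vectors in $\F_q^t$,
whose largest point probabilities are $p_1$ and $p_2$. If $\mathcal B$ is a nondegenerate
bilinear form and $F_1,F_2$ are functions of modulus one, then
\begin{equation}
\bigl|\mathbb E\,F_1(x)F_2(h)\,\mathrm e(\mathcal B(x,h)/q)\bigr|^2\le q^tp_1p_2 .
\label{eq:lindsey}
\end{equation}
This holds because the matrix $(\mathrm e(\mathcal B(x,h)/q))$ has orthogonal rows of
squared length $q^t$.

The second is a form of Weyl's criterion. There is an integer $T=T(k)$ with the following
property. Let $2\le|J|\le n$, and let $y$ be a random point of $(\R/\Z)^J$ with a constant
coordinate sum. Suppose that
\begin{equation}
|\mathbb E\,\mathrm e(\ip my)|\le1/T\qquad
\text{for every nonconstant integer vector }m\in[-T,T]^J.
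\label{eq:weyl}
\end{equation}
Then, for every point with that coordinate sum, $y$ is at distance less than $\eta$ from
it in all coordinates with positive probability. Otherwise, after translating and passing
to a subsequence, we would obtain distributions on the torus $\{\sum_vy_v=0\}$ that
converge weakly to Haar measure and all miss one fixed open ball.

\paragraph{The code.}
Let $\cC\subseteq\F_q^n$ be the row space of a $k\times n$ matrix $G$, and let $\cC'$ be
its orthogonal complement. Call $(I,m)$ balanced if $I\subseteq[n]$ has $|I|<k$, and $m$ is
an integer vector in $[-T,T]^J$, with $J=[n]\setminus I$, in which no value occurs more
than $k$ times. We require all $k\times k$ minors of $G$ to be nonzero. We also require,
for every balanced $(I,m)$, that the square system
\begin{equation}
(\lambda G)_v=0\quad(v\in I),\qquad m_v(\lambda G)_v=(\lambda'G)_v\quad(v\in J)
\label{eq:system}
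\end{equation}
in $\lambda,\lambda'\in\F_q^k$ be nonsingular.

For $q>2T$, the determinant of \eqref{eq:system} is a nonzero polynomial in the entries of
$G$. To see this, label each $v\in I$ by $\infty$ and each $v\in J$ by $m_v$. No label
occurs more than $k$ times, so $[n]$ splits into $k$ pairs with distinct labels. If the
rows of $G$ are the indicators of these pairs, the system splits into $k$ nonsingular
systems of order two. The product of all the required determinants is therefore a nonzero
polynomial whose degree is bounded in terms of $k$. For large $q$, it does not vanish at
some $G$, which we fix.

Any $k$ coordinates determine an element of $\cC$, and likewise an element of $\cC'$. The
subspaces $\cC_I\subseteq\cC$ and $\cC'_I\subseteq\cC'$ of vectors that vanish on $I$ thus
have dimension $k-|I|$. For balanced $(I,m)$, the form
\begin{equation}
(x,h)\longmapsto\sum_{v\in J}m_vx_vh_v
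\quad\text{is nondegenerate on }\cC_I\times\cC'_I .
\label{eq:nondeg}
\end{equation}
Indeed, the orthogonal complement of $\cC'_I$ is $\cC+\F_q^I$. An element $x=\lambda G$ of
the left kernel therefore extends to a solution of \eqref{eq:system}, and so $x=0$.

Write the equations of $\cC$ as $x_{k+j}=\sum_{i\le k}a_{ji}x_i$. Take the blocks
$\{0,\dots,q-1\}$ for $v\le k$ and $\{0,\dots,kq-1\}$ for $v>k$. Let $X$ consist of the
words that satisfy
\[
x_{k+j}=\sum_{i\le k}(a_{ji}x_i\bmod q)\qquad(j\in[k])
\]
over the integers. These equations are linear in $\chi_x$, so $X$ is flat. There are at
most $2k^2q$ symbols, and reduction modulo $q$ identifies $X$ with $\cC$.

\paragraph{The inequalities.}
For $x\in\cC$ and $h\in\cC'$, let $y_v(x,h)\in[0,1)$ be the fractional part of
$\frac1k-\eta+x_vh_v/q$, and put
\[
S(x,h)=\sum_{v=1}^ny_v(x,h)-\Bigl(1-\frac1{2k}\Bigr).
\]
Since $\sum_vx_vh_v=0$ in $\F_q$ and $n(\frac1k-\eta)=2-\frac1{2k}$, the number $S(x,h)$
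is an integer. It exceeds $-1$, so it is nonnegative. For fixed $h$, it is a sum of
functions of single symbols of $x$, and thus equals $\ip{\beta_h}{\chi_x}$ for a valid
vector $\beta_h$.

Call $(x,h)$ planted if every $x_vh_v/q$ is at distance less than $\eta$ from an integer.
Then $\frac1k-2\eta<y_v<\frac1k$ for all $v$, so $\sum_vy_v>2-\frac1k\ge1$ and
$S(x,h)>0$. For each $h$, at least $\eta^nq^k$ vectors $x$ give a planted pair. This
follows by cutting $(\R/\Z)^n$ into half-open boxes of side $\eta$ and taking differences
of the $x$ for which $(x_vh_v/q)_v$ lies in the fullest box.

We use the uniform distribution on the planted pairs, of which there are at least
$\eta^nq^{2k}$. Since $\delta>0$ is arbitrary, it suffices to prove the following for
large $q$: a rectangle $A\times B\subseteq\cC\times\cC'$ with at least $q^{k+\delta}$
planted pairs contains a zero of $S$.

\paragraph{Regularizing the rectangle.}
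Put $\varepsilon=\delta/(7k)$. For $I\subseteq[n]$, let $\mu_A(I)$ be the largest number
of elements of $A$ with a common restriction to $I$. Call $x\in A$ light for $I$ if fewer
than $q^{-\varepsilon}\mu_A(I)$ elements of $A$ agree with $x$ on $I$. Define the same
notions for $B$.

Suppose that every planted pair in $A\times B$ has a member that is light for some set.
Then, for one of the two sides and one set $I$, the light elements account for at least
the fraction $2^{-n-1}$ of the planted pairs. Restrict that side to these elements. This
divides one of the $2^{n+1}$ numbers $\mu_A(I),\mu_B(I)\in[1,q^k]$ by at least
$q^\varepsilon$, and it increases none of them. The process therefore stops after at most
$2^{n+1}k/\varepsilon$ steps, and it keeps a fraction of the planted pairs that does not
depend on $q$. For large $q$, we may thus assume that $|A||B|\ge q^{k+\delta/2}$ and that
some planted pair $(x^0,h^0)\in A\times B$ has no member that is light for any set.

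Among the sets with $|I|\le k$, choose one that maximizes
\[
\Phi(I)=\mu_A(I)\,\mu_B(I)\,q^{(1+3\varepsilon)|I|}.
\]
Then $\Phi(I)\ge\Phi(\emptyset)\ge q^{k+\delta/2}$. Sets of size $k$ have
$\Phi=q^{k+3\varepsilon k}$, which is smaller, so $|I|<k$. Put $J=[n]\setminus I$. Let
$A'\subseteq A$ and $B'\subseteq B$ consist of the elements that agree on $I$ with $x^0$
and $h^0$, respectively. Then
\begin{equation}
|A'||B'|\ge q^{-2\varepsilon}\mu_A(I)\,\mu_B(I).
\label{eq:heavy}
\end{equation}

\paragraph{Finding a zero.}
Draw $x\in A'$ and $h\in B'$ independently and uniformly. The sum $\sum_{v\in J}x_vh_v$ is
constant, so $y=(y_v(x,h))_{v\in J}$ has a constant coordinate sum modulo one. Let
$m\in[-T,T]^J$ be a nonconstant integer vector. We show that
$|\mathbb E\,\mathrm e(\ip my)|^2\le q^{-\varepsilon}$.

Suppose first that some value occurs more than $k$ times in $m$. Subtracting it from all
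entries does not change the modulus of the expectation. The new vector has a support $U$
with $1\le|U|<k-|I|$, and its entries on $U$ are nonzero modulo $q$. Apply
\eqref{eq:lindsey} to $x_U$ and $h_U$. By \eqref{eq:heavy} and $\Phi(I\cup U)\le\Phi(I)$,
\[
|\mathbb E\,\mathrm e(\ip my)|^2
\le q^{|U|}\,\frac{\mu_A(I\cup U)\,\mu_B(I\cup U)}{|A'||B'|}
\le q^{2\varepsilon-3\varepsilon|U|}\le q^{-\varepsilon}.
\]
Otherwise $(I,m)$ is balanced. Apply \eqref{eq:lindsey} to $x-x^0\in\cC_I$ and
$h-h^0\in\cC'_I$ with the form \eqref{eq:nondeg}, absorbing the remaining terms into $F_1$
and $F_2$. By \eqref{eq:heavy} and $\Phi(I)\ge q^{k+\delta/2}$,
\[
|\mathbb E\,\mathrm e(\ip my)|^2\le\frac{q^{k-|I|}}{|A'||B'|}
\le q^{2\varepsilon+3\varepsilon|I|-\delta/2}\le q^{-\varepsilon}.
\]
Thus \eqref{eq:weyl} holds for large $q$.

Put $\rho=1-\frac1{2k}-\sum_{v\in I}y_v(x^0,h^0)$. The pair $(x^0,h^0)$ is planted and
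$|I|\le k-1$, so $\frac1{2k}\le\rho<1$. On $A'\times B'$ we have
$S=\sum_{v\in J}y_v-\rho$, so the coordinate sum of $y$ is $\rho$ modulo one. By Weyl's
criterion, some pair in $A'\times B'$ has all $y_v$, $v\in J$, at distance less than
$\eta$ from $\rho/|J|$ modulo one. Since $\eta\le\rho/|J|<\frac12$, the same bound holds
for the distances in $\R$. For this pair $|S|<n\eta<1$, and hence $S=0$. \qed

\section{Proof of Proposition~\ref{prop:graph}}
\label{app:graph}

We use Janson's inequality in the following form \cite[Theorem~2.14]{janson}. Select the
elements of a finite set independently at random. Given a family of nonempty subsets, let
$Z$ count those that are entirely selected. Let $\Theta$ be the sum, over all ordered
pairs of intersecting members including equal ones, of the probability that both are
entirely selected. Then $\Pr(Z=0)\le\exp\bigl(-(\mathbb EZ)^2/(2\Theta)\bigr)$.

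\paragraph{The graph.}
Fix an even $\Delta\ge72/\delta$, and put $C_0=8(\Delta+2)/\delta$. For all large $n$,
there is a $\Delta$-regular graph on $[n]$ whose adjacency eigenvalues on the complement
of the constant vector are at most $3\sqrt\Delta$ in modulus \cite{friedman}. We claim
that if $|J|>\delta n/2$, then the hypergraph on $[n]$ with edges $\Gamma(i)$, $i\in J$,
has a connected component with more than $n/2$ vertices.

Otherwise some union $H$ of components has $n/4\le|H|\le3n/4$. For $i\in J$, the number
$|\Gamma(i)\cap H|$ is $0$ or $\Delta$. The eigenvalue bound then gives
\[
|J|\,\frac{\Delta^2}{16}
\le\sum_{i=1}^n\Bigl(|\Gamma(i)\cap H|-\frac{\Delta|H|}n\Bigr)^2\le9\Delta\cdot\frac n4 .
\]
Hence $|J|\le36n/\Delta\le\delta n/2$, which proves the claim.

\paragraph{The inequalities.}
Put $p=\lfloor n/2\rfloor+1$. Let $\Sigma_i$ be the group of vectors in $(\Z/p\Z)^n$ that
are supported on $\Gamma(i)$ and have coordinate sum zero. Its order is
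$\sigma=p^{\Delta-1}$. A table $g$ is a family of maps $g_i:Q\to\Sigma_i$, $i\in[n]$. For
$x\in Q^n$, put
\[
y=\mathbf 1+\sum_{i=1}^ng_i(x_i),\qquad S(x,g)=\sum_{v=1}^ny_v-(n-p),
\]
where each $y_v$ is read as an integer in $\{0,\dots,p-1\}$. The sum of the $y_v$ is
congruent to $n$ modulo $p$, and $0\le n-p<p$, so $S\ge0$. For fixed $g$, the number $y_v$
depends only on $x_{\Gamma(v)}$. Hence $S(x,g)=\ip{\beta_g}{\chi_x}$ for a valid vector
$\beta_g$.

Call $(x,g)$ planted if $g_i(x_i)=0$ for all $i$. Then $S(x,g)=p>0$. We use the uniform
distribution on the planted pairs, under which $x$ is uniform on $Q^n$.

\paragraph{Bounding a rectangle.}
Let $S>0$ on $A\times B$. Let $A^*$ consist of those $x\in A$ for which the conditional
probability of $g\in B$, given $x$, exceeds $q^{-n}$. We show that
$|A^*|\le q^{3\delta n/4}$. The rectangle then has probability at most
$(q^{3\delta n/4}+1)q^{-n}\le q^{-(1-\delta)n}$, as required.

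Suppose that $|A^*|>q^{3\delta n/4}$, and put $\kappa=q^{\delta/4}$. Choose a maximal set
$I\subseteq[n]$ for which some $a\in Q^I$ satisfies
\[
|A'|\ge\kappa^{-|I|}|A^*|,\qquad\text{where }A'=\{x\in A^*:x_I=a\}.
\]
Put $J=[n]\setminus I$. Since $|A'|>q^{\delta n/2}$, we have $|J|>\delta n/2$. By
maximality, for every nonempty $U\subseteq J$, each value of $x_U$ is taken by at most the
fraction $\kappa^{-|U|}$ of $A'$.

The hypergraph of $J$ has a component with at least $p$ vertices, and the groups
$\Sigma_i$ with $i\in J$ generate all vectors of sum zero on this component. We can
therefore fix $\zeta_i\in\Sigma_i$, $i\in J$, whose sum is $-1$ at exactly $p$ vertices and
zero elsewhere. Let $Z(g)$ count the $x'\in A'$ with $g_i(x'_i)=\zeta_i$ for all $i\in J$.

Let $x\in A'$, and let $(x,g)$ be planted. Every $x'$ counted by $Z(g)$ has $g_i(x'_i)=0$
for $i\in I$, because $x'_I=x_I$. Its vector $y$ has $p$ zeros and $n-p$ ones, so
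$S(x',g)=0$. Consequently,
\begin{equation}
x\in A',\quad(x,g)\text{ planted},\quad g\in B\qquad\Longrightarrow\qquad Z(g)=0.
\label{eq:zero}
\end{equation}

Now draw $g$ uniformly from all tables. The events $g_i(t)=\zeta_i$, for
$(i,t)\in J\times Q$, are independent and have probability $1/\sigma$. Thus
$\mathbb EZ=|A'|\sigma^{-|J|}$. Two elements of $A'$ that agree within $J$ exactly on $U$
are both counted with probability $\sigma^{-2|J|+|U|}$. Since $q\ge n^{C_0}$, we have
$\kappa^{1/2}\ge n^{\Delta+2}\ge n^3\sigma$, and so
\[
\frac\Theta{(\mathbb EZ)^2}\le\sum_{\emptyset\ne U\subseteq J}
\Bigl(\frac\sigma\kappa\Bigr)^{|U|}\le e^{n\sigma/\kappa}-1\le\frac{2n\sigma}\kappa .
\]
Janson's inequality gives $\Pr(Z=0)\le e^{-\kappa/(4n\sigma)}$. For fixed $x\in A'$, the
pair $(x,g)$ is planted with probability $\sigma^{-n}$. By \eqref{eq:zero}, the conditional
probability of $g\in B$ given $x$, under the planted distribution, is therefore at most
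$\sigma^ne^{-\kappa/(4n\sigma)}$.

Finally, $\ln(\sigma q)\le2\ln q\le(16/\delta)\kappa^{1/2}$. For $n\ge64/\delta$, this
gives $4n^2\sigma\ln(\sigma q)\le n^3\sigma\kappa^{1/2}\le\kappa$. The conditional
probability is thus at most $q^{-n}$, which contradicts $x\in A^*$. \qed

\end{document}
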